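\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\newcommand{\cK}{\mathcal K}
\newcommand{\Rc}{\mathcal R_{\mathrm{count}}}
\newcommand{\Ri}{\mathcal R_{\mathrm{id}}}
\newcommand{\Dose}{\Theta_{\mathrm{dose}}}
\newcommand{\Bern}{\Theta_{\mathrm{Bern}}}

\title{One experiment for the whole causal response surface:\\
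Choosing the estimand after the design under interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Network experiments are usually designed for one causal effect. We ask how much
precision is lost when a single design has to serve all of them. Suppose that
outcomes depend, in an unrestricted way, on own treatment and the number of treated
neighbors. On every graph of maximum degree $d$, we construct one design under which
every contrast of two exposure conditions or of two allocation policies has an
unbiased estimator with variance $O(d^2/n)$. This is the worst-case minimax rate of
the total treatment effect alone. Dividing an existing design among the exposure
levels gives $d^3/n$. The degree in our bound can be replaced by the spectral radius,
and the whole dose--response curve is estimated with squared uniform error
$O(d^2\log d/n)$. For this curve, both rates are optimal over all designs and
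estimators, on disjoint cliques and on almost all regular graphs. The design serves
exposure requests in order of how many already assigned neighbors they can tolerate.
For any exposure mapping, and under a scheduling condition on the sampling rates, it
is as precise up to a constant as independent sampling of the potential outcomes.
Finally, the gain requires the exposure mapping. Without it, the worst-case rates are
$d^3/n$ for the dose--response curve and $d^{5/2}/n$ for the curve of Bernoulli
policies, up to logarithmic factors.
\end{abstract}

\noindent\textbf{Keywords:} causal inference, interference, exposure mappings,
dose--response curves, minimax design

\tableofcontents

\section{Introduction}
\label{sec:intro}

Under interference, one finite population has many causal effects. Even if a unit
responds to its $d$ neighbors only through the number who are treated, it has
$2(d+1)$ potential outcomes. \citet{kar2026} call the collection of these values the
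\emph{causal response surface}. They distinguish average causal effects (ACEs), which
compare fixed entries of the surface, from expected causal effects (ECEs), which
compare averages of its entries under allocation policies. An investigator may care
about many effects of both kinds and still be able to randomize only once.

Designs for general networks have mostly been developed one estimand at a time. Graph
cluster randomization targets the total treatment effect
\citep{ugander2013,ugander2023}. Independent-set designs target a chosen direct,
indirect or total effect \citep{karwa2018,kar2026}. The conflict graph design of
\citet{kandiros2024} takes a contrast as its input and estimates it with variance
$O(d^2/n)$ or less on graphs of maximum degree $d$. The minimax theories of
\citet{kandiros2026} and \citet{karwa2026} also fix one estimand; the latter covers
individual threshold and dose contrasts. Whole response curves have been studied with
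a sequence of experiments \citep{liu2026}, and by reweighting a Bernoulli experiment,
which has exponential cost unless interactions are restricted \citep{loomba2026}.
From the exponential cost of mismatched designs, \citet{kar2026} conclude that the
estimand has to be selected together with the design.

We ask what it costs to fix the design first and the estimand later. The immediate
approach is to take a design that samples units at rate $1/d^2$ and to divide the
sample among the exposure levels. This gives variance $d^3/n$ per level. Under
partial interference one can do better: a randomized saturation design
\citep{hudgens2008,baird2018} gives each of the $n/(d+1)$ groups a random number of
treated members, and estimates every level with variance $O(d^2/n)$. That
construction relies on the neighborhoods forming disjoint groups.

Our main result is that the rate $d^2/n$ is attainable for all levels at once on
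every graph. In the worst case, the whole response surface therefore costs only a
constant factor more than the total treatment effect. The range of degrees in which
one experiment consistently estimates every level grows from $d=o(n^{1/3})$ to
$d=o(n^{1/2})$, and the latter range cannot be enlarged. We also give a finite-sample
simultaneous confidence band, so that the estimand may be chosen after the outcomes
are seen.

The construction rests on a counting observation. A unit that needs exactly $k$
treated neighbors can still obtain them after any $\min(k,d-k)$ of its neighbors have
been assigned by others. Suppose that each level is requested at a rate of order
$1/d^2$, and that extreme levels are served first. When level $k\le d/2$ is reached,
a fraction of order $k/d$ of the population has been assigned. This amounts to order
$k$ neighbors per unit, which is what level $k$ can tolerate. Every level thus has
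just enough room for the same sampling rate as the two extremes. Early requests do
affect many later ones, and we control this dependence with Hardy's inequality.

Several ingredients come from earlier work. Random exposure requests resolved by
priority, estimators weighted by the probability of being served, and spectral
variance bounds are due to \citet{kandiros2024}. Ordering units by uniform draws is
the device behind the independent-set designs of \citet{kar2026}. Serving the least
flexible requests first is the earliest-deadline rule of scheduling
\citep{jackson1955}, and sampling followed by ordered deletion is standard in
randomized rounding \citep{bansal2012}. What is new is to let a unit's place in the
order determine the exposure that it requests, and to show that all levels can then
be sampled together without loss in the rate.

We complement the design with three lower bounds. The first shows that its rates are
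optimal on disjoint cliques and on typical regular graphs. The second shows that our
scheduling condition is nearly necessary when levels are given unequal precision. The
third shows that, if the count mapping is not assumed, the rate $d^3/n$ cannot be
improved by more than logarithmic factors.

Section~\ref{sec:setup} sets up the estimands and the risk.
Section~\ref{sec:design} gives the design and its guarantees, and
Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:implications}
collects consequences for designs and models, and Section~\ref{sec:discussion} states
what remains open. All proofs not given in the text are in the appendices.

\section{Response surfaces and families of estimands}
\label{sec:setup}

Consider $n$ units with binary treatments and a known undirected interference graph
$G$. Unit $i$ has neighborhood $N_i$, closed neighborhood $\cC_i=N_i\cup\{i\}$ and
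degree $d_i$. Let $A$ be the adjacency matrix, $\lambda$ its largest eigenvalue, and
$\Delta=1+\max_i d_i$. Thus $\lambda+1\le\Delta$. The letters $c$ and $C$ denote
positive universal constants, and $\asymp$ denotes equality up to such constants.

\subsection{Exposure mappings}

\begin{assumption}[Exposure mapping]
\label{as:exposure}
For each $i$ there is a known surjection $f_i:\{0,1\}^{N_i}\to\mathcal E_i$ such that
the outcome of $i$ under assignment $\mathbf z$ is $Y_i(z_i,f_i(\mathbf z_{N_i}))$.
\end{assumption}

This is the framework of \citet{aronow2017}. We call
$x=(z,e)\in\cX_i=\{0,1\}\times\mathcal E_i$ a \emph{cell}. The values $Y_i(x)$ are
fixed and satisfy $|Y_i(x)|\le M$. No smoothness, monotonicity or homogeneity is
assumed. The \emph{count mapping} is $f_i=\sum_{j\in N_i}z_j$, which is equivalent to
the fraction of treated neighbors. The \emph{identity mapping} is
$f_i=\mathbf z_{N_i}$, which assumes nothing beyond neighborhood interference.

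\subsection{Estimands and simultaneous risk}

For known weights $w_i:\cX_i\to\mathbb R$, define
\[
\theta_w=\frac1n\sum_{i=1}^n\sum_{x\in\cX_i}w_i(x)Y_i(x).
\]
We call $\theta_w$ a \emph{mean} if each $w_i$ is a probability vector, and a
\emph{contrast} if it is a difference of two means. The generic ACEs, generic ECEs
and mixed effects of \citet{kar2026} are all contrasts. The policies that define them
may have arbitrary dependence across units.

Two families of means will serve as benchmarks. Both are defined under the count
mapping and under the identity mapping.

\paragraph{Dose--response curve.}
Let $\theta(z,k)$ be the mean in which unit $i$ has treatment $z$ and a uniformly
random set of $\min(k,d_i)$ treated neighbors. Under the count mapping,
$\theta(z,k)=n^{-1}\sum_iY_i(z,\min(k,d_i))$. Put
$\Dose=\{\theta(z,k):z\in\{0,1\},\ 0\le k<\Delta\}$. The total treatment effect is
$\tau_{\mathrm{TTE}}=\theta(1,\Delta-1)-\theta(0,0)$.

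\paragraph{Bernoulli policy curve.}
Let $\mu(z,p)$ be the mean in which unit $i$ has treatment $z$ and its neighbors are
treated independently with probability $p$. Put
$\Bern=\{\mu(z,p):z\in\{0,1\},\ 1/8\le p\le 7/8\}$.

\medskip
For a family $\Theta$ and mappings $f$, define
\[
\mathcal R_f(G,\Theta)=\inf\sup_{Y}\sup_{\theta\in\Theta}\E(\hat\theta-\theta)^2,
\qquad
\mathcal R_f^\infty(G,\Theta)=\inf\sup_{Y}\E\sup_{\theta\in\Theta}(\hat\theta-\theta)^2 .
\]
Each infimum is over \emph{one} design and a collection of estimators, one for each
$\theta\in\Theta$. The estimators may be biased, and may use all observed outcomes
and all random numbers drawn by the design.

\subsection{The slack of a cell}

\begin{definition}[Slack]
The slack $t_i(x)$ of a cell $x=(z,e)$ is the largest $t\in\{1,\dots,d_i+1\}$ such
that every assignment to fewer than $t$ members of $N_i$ extends to an assignment of
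$N_i$ with exposure $e$.
\end{definition}

Under the identity mapping every cell has slack one. Under the count mapping,
\begin{equation}
t_i(z,k)=1+\min(k,d_i-k),
\qquad\text{so}\qquad
\#\{x\in\cX_i:t_i(x)\le t\}\le4t .
\label{eq:count-slack}
\end{equation}

\section{Design-based estimation of the whole surface}
\label{sec:design}

\subsection{Deadline designs}

We first measure how much an earlier unit $\ell$ can obstruct a later unit $i$. Put
$W_{ii}=0$ and, for $\ell\ne i$,
\[
W_{i\ell}=|N_i\cap\cC_\ell|+(d_i+1)\ind\{\ell\in N_i\}.
\]
The first term counts the neighbors of $i$ that $\ell$ may assign. The second records
that $\ell$ may assign $i$ itself. Define
\[
r_i=\sum_\ell W_{i\ell}=\sum_{j\in N_i}d_j+d_i(d_i+1),
\qquad
R_i=r_i+2(\lambda+1)^2 .
\]
Since $\sum_id_i^2=\|A\mathbf 1\|^2\le n\lambda^2$ and $\sum_id_i\le n\lambda$,
\begin{equation}
\frac1n\sum_iR_i\le4(\lambda+1)^2,
\qquad
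\max_iR_i\le4\Delta^2 .
\label{eq:R}
\end{equation}

The design takes as input sampling rates $\rho_i(x)\ge0$ that satisfy the
\emph{deadline condition}
\begin{equation}
\sum_{x:\,t_i(x)\le t}\rho_i(x)\le\frac{t}{4R_i}
\qquad\text{for all } i \text{ and all } t=1,\dots,d_i+1 .
\label{eq:deadline}
\end{equation}
List the cells of unit $i$ in nondecreasing order of slack. Starting from zero, give
them consecutive disjoint intervals $J_i(x)\subset[0,1]$ of lengths $\rho_i(x)$. For
$u\in J_i(x)$ we write $t_i(u)=t_i(x)$.

\paragraph{Design (deadline design).}
\begin{enumerate}[label=\textup{(\arabic*)},leftmargin=2.2em]
\item Give the units independent arrival times $U_i$, uniform on $[0,1]$.
\item If $U_i\in J_i(x)$, unit $i$ requests cell $x$. If $U_i$ lies in none of its
intervals, it makes no request.
\item Define the load $L_i(u)=\sum_\ell W_{i\ell}\ind\{U_\ell<u\}$. Process the
requests in order of arrival. If $i$ requests $x$ and $L_i(U_i)<t_i(x)$, assign the
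still unassigned members of $\cC_i$ so that $i$ is in cell $x$. Otherwise skip the
request.
\item Assign all remaining units to control.
\end{enumerate}

For $u$ in one of the intervals of unit $i$, put
\[
s_i(u)=\Big(1-\frac{L_i(u)}{t_i(u)}\Big)_+,
\qquad
g_i(u)=\E\,s_i(u).
\]

\begin{lemma}[Feasibility]
\label{lem:feasible}
Step (3) can always be carried out. Hence $Y_i^{\mathrm{obs}}=Y_i(x)$ whenever
$U_i\in J_i(x)$ and $s_i(U_i)>0$. Moreover, $t_i(u)\ge4R_iu$ and $g_i(u)\ge3/4$ on
every interval $J_i(x)$.
\end{lemma}

See Appendix~\ref{app:feasible} for the proof. The load $L_i(u)$ is a sum of
independent two-point variables with integer values, so $g_i(u)$ can be computed
exactly by convolution. Under the count mapping, the design and the estimator below
take polynomial time.

\subsection{Unbiasedness and variance}

Suppose that $w_i(x)=0$ whenever $\rho_i(x)=0$, and omit such cells from all sums.
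Our estimator is
\begin{equation}
\hat\theta_w=\frac1n\sum_{i=1}^n\sum_{x\in\cX_i}
\frac{\ind\{U_i\in J_i(x)\}}{\rho_i(x)}\,
\frac{s_i(U_i)}{g_i(U_i)}\,w_i(x)\,Y_i^{\mathrm{obs}} .
\label{eq:estimator}
\end{equation}
This is a Horvitz--Thompson estimator in which the indicator of being served is
replaced by the taper $s_i$. Because of the taper, one earlier arrival with a small
overlap has only a small effect on a request with large slack.

\begin{theorem}[Variance under a deadline design]
\label{thm:main}
For every graph, every choice of exposure mappings and all rates satisfying
\eqref{eq:deadline}, the estimator $\hat\theta_w$ is design-unbiased for $\theta_w$,
and
\[
\Var(\hat\theta_w)\le\frac{6}{n^2}\sum_{i=1}^n\sum_{x\in\cX_i}
\frac{w_i(x)^2Y_i(x)^2}{\rho_i(x)} .
\]
\end{theorem}

Appendix~\ref{app:main} contains the proof. To interpret the bound, imagine that each
entry $Y_i(x)$ could be inspected independently with probability $\rho_i(x)$, with no
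conflicts within or between units. The Horvitz--Thompson variance would then be the
same double sum, with a factor $1-\rho_i(x)$ in place of $6$. The general bounds of
\citet{kar2026} have a diagonal term and two dependence terms. Here only a diagonal
term appears.

\subsection{All contrasts under the count mapping}

By \eqref{eq:count-slack}, the constant rates $\rho_i(x)=1/(16R_i)$ satisfy the
deadline condition under the count mapping. We call the resulting design the
\emph{uniform deadline design}. It depends only on $G$. Substituting these rates in
Theorem~\ref{thm:main} and using \eqref{eq:R} gives the following.

\begin{corollary}[One design for all contrasts]
\label{cor:count}
Under the count mapping and the uniform deadline design, for every graph and every
$w$,
\[
\Var(\hat\theta_w)\le\frac{384M^2(\lambda+1)^2}{n}\max_i\sum_xw_i(x)^2 .
\]
In particular, every contrast is estimated without bias and with variance at most
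$768M^2(\lambda+1)^2/n$.
\end{corollary}

Diffuse weights give a smaller variance. The binomial probabilities with $d$ trials
and $p\in[1/8,7/8]$ are at most $C/\sqrt{d+1}$. On a $d$-regular graph, the same
design therefore estimates every member of $\Bern$ with variance $O(M^2d^{3/2}/n)$.

\begin{remark}[Several types of neighbors]
Suppose that neighbors are of $h$ types and the exposure is the vector of treated
counts by type. At most $4h\Delta^{h-1}t$ cells then have slack at most $t$.
Theorem~\ref{thm:main} gives variance $O(hM^2\Delta^{h+1}/n)$ for every contrast. For
fixed $h$ this again saves a factor $\Delta$ over dividing a sampling rate
$\Delta^{-2}$ among order $\Delta^h$ cells.
\end{remark}

\subsection{A simultaneous confidence band}

Corollary~\ref{cor:count} allows the estimand to be chosen after the design. Choosing
it after seeing the outcomes requires a uniform bound. Let $\tilde\theta_w$ be
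$\hat\theta_w$ truncated to $[-M,M]$.

\begin{theorem}[Sub-Gaussian errors]
\label{thm:tail}
Under the count mapping and the uniform deadline design, every mean $\theta_w$
satisfies
\[
\Pr\{|\tilde\theta_w-\theta_w|\ge\varepsilon\}
\le2\exp\Big(-\frac{n\varepsilon^2}{1400M^2\Delta^2}\Big)
\qquad\text{for all }\varepsilon>0 .
\]
Consequently $\Rc^\infty(G,\Dose)\le CM^2\Delta^2\log(2\Delta)/n$, and with
probability at least $1-\alpha$,
\[
\max_{z,k}|\tilde\theta(z,k)-\theta(z,k)|
\le M\Delta\sqrt{\frac{1400\log(4\Delta/\alpha)}{n}} .
\]
\end{theorem}

The proof, in Appendix~\ref{app:tail}, uses a martingale in the arrival time. The
band extends to all convex combinations of the $\theta(z,k)$. On a regular graph,
these include the mean outcome under every exchangeable allocation policy.

\section{Lower bounds over all designs and estimators}
\label{sec:lower}

\subsection{Optimality of the rates}

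For reference, we first record that the total effect alone can cost $d^2/n$. The
\emph{rook graph} on a $q\times q$ grid joins two vertices if they share a row or a
column. Its degree is $d=2(q-1)$.

\begin{proposition}[The total effect alone]
\label{prop:tte}
If $G$ is a disjoint union of rook graphs of degree $d$, then
$\Rc(G,\{\tau_{\mathrm{TTE}}\})\ge cM^2d^2/n$.
\end{proposition}

For the whole curve, the same lower bound holds on typical graphs.

\begin{theorem}[Minimax rates for the whole curve]
\label{thm:lower}
Let $d$ exceed a universal constant, and let $G$ be $d$-regular. Suppose that either
\textup{(a)} $G$ is a disjoint union of cliques, or \textup{(b)}
$\|Av\|\le2\sqrt d\,\|v\|$ for all $v\perp\mathbf 1$. Then
\[
\Rc(G,\Dose)\asymp M^2\min\Big\{1,\frac{d^2}{n}\Big\},
\qquad
\Rc^\infty(G,\Dose)\asymp M^2\min\Big\{1,\frac{d^2\log d}{n}\Big\}.
\]
In case \textup{(a)}, also $\Rc(G,\Bern)\asymp M^2\min\{1,d^{3/2}/n\}$.
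\end{theorem}

Both statements are proved in Appendix~\ref{app:lower}. For fixed $d\ge3$, a
uniformly random $d$-regular graph satisfies (b) with probability tending to one as
$n\to\infty$ \citep{friedman2008}. Thus the same design is rate-optimal when
neighborhoods coincide and when they barely overlap.

\subsection{Necessity of the deadline condition}

An investigator may want more precision at some levels than at others. On a
$d$-regular graph with the count mapping, say that a profile
$(\rho_k)_{0\le k\le d/2}$ is \emph{attainable} if one design estimates both
$\theta(0,k)$ and $\theta(0,d-k)$ with worst-case mean squared error at most
$M^2/(n\rho_k)$, for every $k$ with $\rho_k>0$.

\begin{theorem}[Attainable precision profiles]
\label{thm:profile}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\sum_{k<t}\rho_k\le t/\{384(d+1)^2\}$ for all integers $t\ge1$, the profile
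is attainable on every $d$-regular graph.
\item Let $d$ exceed a universal constant, and let $n\ge2d^2$ be divisible by $2d$.
There is a $d$-regular graph on $n$ units on which every attainable profile satisfies
\[
\sum_{k<t}\rho_k\le C\,\frac{t+\log d}{d^2}
\qquad\text{for all integers }1\le t\le cd .
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:profile} gives the proof. For $\log d\le t\le cd$, the necessary
and the sufficient conditions agree up to constants.

\subsection{The cost of dropping the exposure mapping}

Under the identity mapping, it matters which neighbors are treated. A late request
can then no longer compensate for earlier assignments by adjusting its remaining
neighbors. The next result shows that no other design restores the lost factor.

\begin{theorem}[Whole curves without an exposure mapping]
\label{thm:identity}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
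\item On every graph,
\[
\Ri(G,\Dose)\le\frac{CM^2\Delta(\lambda+1)^2}{n},
\qquad
\Ri(G,\Bern)\le\frac{CM^2\Delta^{1/2}(\lambda+1)^2}{n}.
\]
\item Let $q$ be an integer exceeding a universal constant, let
$d=q\lceil8\log(4q)\rceil$, and let $n\ge32d$ be divisible by $2d$. There is a
$d$-regular graph $G$ on $n$ units with
\[
\Ri(G,\Dose)\ge cM^2\min\Big\{1,\frac{d^3}{n\log^2d}\Big\},
\qquad
\Ri(G,\Bern)\ge cM^2\min\Big\{1,\frac{d^{5/2}}{n\log^2d}\Big\}.
\]
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:identity} for the proof. Part (i) is the approach of dividing
the sample that was described in the introduction.

\section{Implications for designs and models}
\label{sec:implications}

Table~\ref{tab:rates} collects the worst-case rates.

\begin{table}[ht]
\centering
\caption{Order of $n\,\mathcal R_f(G,\Theta)/M^2$ in the worst case over regular
graphs of degree at most $d$. Starred entries are determined up to a factor
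$\log^2d$, and the others up to constants. The upper bound in the first row is due to
\citet{kandiros2024}.}
\label{tab:rates}
\medskip
\begin{tabular}{lcc}
\hline
Estimands served by one design & Count mapping & Identity mapping\\
\hline
Total treatment effect alone & $d^2$ & $d^2$\\
Dose--response curve $\Dose$ & $d^2$ & $d^{3}\ (*)$\\
Bernoulli policy curve $\Bern$ & $d^{3/2}$ & $d^{5/2}\ (*)$\\
\hline
\end{tabular}
\end{table}

\subsection{Nuisance potential outcomes}

Intermediate exposure levels are nuisance potential outcomes for the total effect, in
the sense of \citet{kar2026}. Our results show that they can all be sampled while
keeping the worst-case rate for that effect. On a regular graph without short cycles,
the distance-two independent-set design selects about $n/d^2$ egos. Their
neighborhoods contain only about $n/d$ units, and the other treatments play no part
in the estimate. The deadline design uses a constant fraction of these spare
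treatments to sample the remaining levels.

\subsection{The value of an exposure mapping}

The count mapping does not change the minimax risk of the direct or the total effect,
because the counts $0$ and $d_i$ each determine the assignment of the neighborhood.
Nor does it change the rate for $\Dose$ on disjoint cliques. There one can draw the
number treated in each clique uniformly from $\{0,\dots,d+1\}$ and treat a uniformly
random subset of that size. Inverse-probability weighting of the within-clique arm
averages is then unbiased for $\theta(z,k)$ under the identity mapping, with variance
at most $M^2(d+1)(d+2)/n$.

The mapping does matter when many effects are wanted and neighborhoods overlap. On
the graphs of Theorem~\ref{thm:identity} it improves the risk for both curves by a
factor of at least order $d/\log^2d$, once $n\ge d^3$. In the range
$d^2\ll n\ll d^3/\log^2d$, one experiment on these graphs estimates every point of
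the dose--response curve consistently under the count mapping, and no experiment does
so without it.

\section{Discussion}
\label{sec:discussion}

Under count exposure, a design that knows the graph can attain the worst-case rate
$d^2/n$ without knowing the estimand. This does not mean that specialization is never
useful. A design aimed only at the direct treatment effect has variance $O(d/n)$
\citep{kandiros2024}, and the total effect is also easier on well-clustered graphs.
We prove optimality for the whole curve on the graphs of Theorem~\ref{thm:lower}, and
do not claim it on every graph. Sums of many contrasts, such as the expected indirect
effect, are covered by the first bound of Corollary~\ref{cor:count} with their larger
weights. Our constants have not been optimized and are large for small experiments.

Two gaps remain. We do not know whether the factor $\log^2d$ in
Theorem~\ref{thm:identity}, or the additive $\log d$ in Theorem~\ref{thm:profile},
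can be removed. It would also be useful to have variance estimators for
\eqref{eq:estimator}, since the band in Theorem~\ref{thm:tail} uses only the bound
$M$ on the outcomes.

\appendix

\section{Proofs for Section~\ref{sec:design}}

\subsection{Proof of Lemma~\ref{lem:feasible}}
\label{app:feasible}

\begin{proof}
Suppose that $i$ requests $x$ and $L_i(U_i)<t_i(x)$. Every treatment assigned so far
belongs to $\cC_\ell$ for some $\ell$ with $U_\ell<U_i$. No such $\ell$ is a neighbor
of $i$, since a neighbor would contribute at least $d_i+1\ge t_i(x)$ to the load. So
$i$ is unassigned. The number of assigned members of $N_i$ is at most
$\sum_{\ell:U_\ell<U_i}|N_i\cap\cC_\ell|\le L_i(U_i)<t_i(x)$. By the definition of
slack, the request can be met. Later steps never change an assigned treatment.

For $u\in J_i(x)$, the ordering of the intervals and \eqref{eq:deadline} give
$u\le t_i(x)/(4R_i)$. Therefore
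$g_i(u)\ge1-\E L_i(u)/t_i(u)=1-ur_i/t_i(u)\ge3/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We use two standard inequalities. The Efron--Stein inequality states that if $T$ is a
square-integrable function of independent variables $U_1,\dots,U_n$, and $T_\ell$ is
any function of the variables other than $U_\ell$, then
$\Var T\le\sum_\ell\E(T-T_\ell)^2$ \citep[Theorem~3.1]{blm2013}. Hardy's inequality
states that $H\varphi(u)=\int_u^1|\varphi(v)|v^{-1}dv$ satisfies
$\|H\varphi\|\le2\|\varphi\|$ in $L^2[0,1]$ \citep[Theorem~328]{hlp1952}.

\begin{proof}
\textbf{Unbiasedness.} Define the deterministic function
\begin{equation}
\varphi_i(u)=\frac{w_i(x)Y_i(x)}{\rho_i(x)g_i(u)}\quad\text{for }u\in J_i(x),
\label{eq:phi}
\end{equation}
with $\varphi_i=0$ outside these intervals. Any product containing $\varphi_i$ is
taken to be zero there. By Lemma~\ref{lem:feasible},
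\[
n\hat\theta_w=T:=\sum_i\varphi_i(U_i)s_i(U_i).
\]
The random function $s_i(\cdot)$ does not depend on $U_i$. Hence
$\E T=\sum_i\int\varphi_ig_i=n\theta_w$. Since $g_i\ge3/4$, we also have
\begin{equation}
\Phi:=\sum_i\|\varphi_i\|^2\le\frac{16}{9}\sum_i\sum_x\frac{w_i(x)^2Y_i(x)^2}{\rho_i(x)} .
\label{eq:Phi}
\end{equation}

\textbf{The normalized overlap matrix.} Let $K_{i\ell}=W_{i\ell}/R_i$. Its row sums
are $r_i/R_i\le1$. We claim that its operator norm is also at most one. Every
neighbor of $i$ has degree at least one, so $r_i\ge(d_i+1)^2-1$. Hence
\begin{equation}
R_i\ge(d_i+1)^2+(\lambda+1)^2\ge2(d_i+1)(\lambda+1).
\label{eq:Rlower}
\end{equation}
Because $|N_i\cap\cC_\ell|=(A^2+A)_{i\ell}$, we have the entrywise bounds
\[
0\le K\le\frac{A^2+A}{2(\lambda+1)^2}+\frac{A}{2(\lambda+1)} .
\]
Each matrix on the right has norm at most $1/2$, which proves the claim.

\textbf{Deleting one unit.} Obtain $T_\ell$ from $T$ by deleting the $\ell$th summand
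and deleting the contribution of $\ell$ from every load. Then $T_\ell$ does not
depend on $U_\ell$, and $|T-T_\ell|\le|\varphi_\ell(U_\ell)|+D_\ell$, where
\[
D_\ell=\sum_{i\ne\ell}|\varphi_i(U_i)|
\min\Big\{1,\frac{W_{i\ell}}{t_i(U_i)}\Big\}\ind\{U_i>U_\ell\}.
\]
By Lemma~\ref{lem:feasible}, $W_{i\ell}/t_i(v)\le K_{i\ell}/(4v)$. Given $U_\ell=u$,
the summands of $D_\ell$ are independent. Using $\min(1,a)^2\le a$ for the variance,
we obtain
\[
\E(D_\ell\mid U_\ell=u)\le\frac14\sum_iK_{i\ell}H\varphi_i(u),
\qquad
\Var(D_\ell\mid U_\ell=u)\le\frac14\sum_iK_{i\ell}\int_u^1\frac{\varphi_i(v)^2}{v}\,dv .
\]
Now integrate over $u$. Apply the triangle inequality and Hardy's inequality to the
squared conditional mean, and Fubini's theorem to the conditional variance. This
gives
\[
\E D_\ell^2\le\frac14\Big(\sum_iK_{i\ell}\|\varphi_i\|\Big)^2
+\frac14\sum_iK_{i\ell}\|\varphi_i\|^2 .
\]
Sum over $\ell$, using the operator norm of $K$ for the first term and its row sums
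for the second. The result is $\sum_\ell\E D_\ell^2\le\Phi/2$. The Efron--Stein and
Minkowski inequalities then give $\Var T\le(1+2^{-1/2})^2\Phi$. The theorem follows
from \eqref{eq:Phi}, since $(16/9)(1+2^{-1/2})^2<6$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tail}}
\label{app:tail}

We again use two standard facts. First, in their joint natural filtration, the
counting processes $\ind\{U_i\le u\}$ have no common jumps and have intensities
$\ind\{U_i\ge u\}/(1-u)$. Let $h_i$ be bounded predictable processes that vanish for
$u>1/8$. The exponential supermartingale \citep[Chapter~VI]{bremaud1981} gives
\begin{equation}
\E\exp\Big\{\sum_ih_i(U_i)-\sum_i\int_0^{U_i}\frac{e^{h_i(u)}-1}{1-u}\,du\Big\}\le1 .
\label{eq:supermart}
\end{equation}
Second, let $X_1,\dots,X_n\ge0$ be functions of independent variables, each variable
entering at most $D$ of them. Then $\E\prod_iX_i\le\prod_i(\E X_i^D)^{1/D}$
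\citep{finner1992}.

\begin{proof}
Keep the notation $\varphi_i$ and $T$ from \eqref{eq:phi}. By \eqref{eq:deadline} and
\eqref{eq:Rlower}, $\varphi_i$ vanishes for $u>1/8$. Since $w_i$ is a probability
vector and $1/\rho_i(x)=16R_i\le64\Delta^2$,
\begin{equation}
|\varphi_i|\le86\Delta^2M,
\qquad
\int_0^1\frac{|\varphi_i(u)|}{1-u}\,du\le\frac87\cdot\frac43M\le2M .
\label{eq:phibounds}
\end{equation}
Define the compensators
\[
Q_i=\int_0^{U_i}\frac{\varphi_i(u)s_i(u)}{1-u}\,du,
\qquad Q=\sum_iQ_i .
\]
Since $s_i(\cdot)$ is independent of $U_i$, we have $\E Q_i=\int\varphi_ig_i$. Thus
$\E Q=\E T$.

The process $s_i(u)$ depends only on arrivals strictly before $u$, so it is
predictable. Apply \eqref{eq:supermart} with $h_i=\eta\varphi_is_i$, and use
$e^y-1\le y+y^2$ for $|y|\le1$. By \eqref{eq:phibounds},
\[
\E e^{\eta(T-Q)}\le\exp(172\,n\Delta^2M^2\eta^2)
\qquad\text{for }|\eta|\le1/(86\Delta^2M).
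\]
Next, $|Q_i|\le2M$, and $Q_i$ depends only on the arrival times of units within
distance two of $i$. Each arrival time therefore enters at most $\Delta^2$ of the
$Q_i$. Finner's inequality and Hoeffding's lemma give
\[
\E e^{\eta(Q-\E Q)}\le\exp(2n\Delta^2M^2\eta^2)\qquad\text{for all }\eta .
\]
By Cauchy--Schwarz, $\E e^{\eta(T-\E T)}\le\exp(348\,n\Delta^2M^2\eta^2)$ for
$|\eta|\le1/(172\Delta^2M)$. For $\varepsilon\le2M$ we may take
$\eta=\pm\varepsilon/(696\Delta^2M^2)$, and Markov's inequality gives
\[
\Pr\{|\hat\theta_w-\theta_w|\ge\varepsilon\}
\le2\exp\{-n\varepsilon^2/(1392\Delta^2M^2)\}.
\]
Truncation does not increase the error and makes errors above $2M$ impossible. This
proves the tail bound. A union bound over the $2\Delta$ members of $\Dose$ gives the
band, and integrating that union bound gives the bound on $\Rc^\infty$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

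\subsection{Two auxiliary results}

The first lemma is a counting form of the joint-missingness bound of
\citet[Theorem~4.1.2]{karwa2026}; see also \citet{kandiros2026}. We include its short
proof.

\begin{lemma}[Unseen blocks]
\label{lem:blocks}
Suppose that at least $n/2$ units are divided into $m$ groups of equal size. For each
of these units, let $E_i\subseteq\cX_i$ satisfy $\sum_{x\in E_i}w_i(x)\ge\gamma>0$.
Fix a design, and let $N$ be the number of groups that contain a unit $i$ observed in
a cell of $E_i$. Suppose that $\E(N\mid F)\le a\le m/2$ for some design event $F$
with $\Pr(F)\ge1/2$. Then every estimator of $\theta_w$ has worst-case mean squared
error at least $\gamma^2M^2/\{64(2a+1)\}$.
\end{lemma}

\begin{proof}
Let $J=\max\{1,\lceil2a\rceil\}\le m$. Form $J$ disjoint blocks of
$\lfloor m/J\rfloor$ groups each. Every block has at least $n/(4J)$ units. Draw
independent uniform signs $\sigma_1,\dots,\sigma_J$. Set $Y_i(x)=M\sigma_j$ if $i$ is
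in block $j$ and $x\in E_i$, and set all other potential outcomes to zero.

Call a block unseen if none of its units $i$ is observed in $E_i$. Given the design's
random numbers and the data, the signs of unseen blocks are independent and uniform.
Each adds at least $\{\gamma M/(4J)\}^2$ to the posterior variance of $\theta_w$. The
expected number of unseen blocks is at least $(J-a)/2\ge J/4$. The Bayes risk is
therefore at least $\gamma^2M^2/(64J)$, and $J\le2a+1$.
\end{proof}

The second lemma is a first-moment construction of the kind used for dispersers.

\begin{lemma}[Many common neighbors]
\label{lem:graph}
Let $q\ge3$ divide $m$. There is a simple $q$-regular bipartite graph, with $m$
vertices on each side, that has the following property. If $S$ and $S'$ are disjoint
sets of $a$ left vertices each, where
\[
800\,m\log q/q^2\le a\le m/(8q),
\]
then at least $a^2q^2/(104m)$ right vertices have neighbors in both $S$ and $S'$.
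\end{lemma}

\begin{proof}
Take $q$ independent uniform partitions of the left vertices into parts of size $q$.
Make each part a right vertex, adjacent to its members.

Fix $S$ and $S'$, and consider one partition. Let $X$ be the number of its parts that
meet both sets. Generate the partition by placing vertices one at a time in uniformly
random free slots, beginning with $S$. Each member of $S$ lands in an already
occupied part with conditional probability at most $aq/m\le1/8$. If this happens $V$
times, then at least $a-2V$ parts contain exactly one member of $S$.

Next place $\lceil a/4\rceil$ members of $S'$. Each lands in one of those parts, not
yet containing a member of $S'$, with conditional probability at least
$(3a/4-2V)(q-1)/m$. Put $\beta=(1-e^{-1})a(q-1)/(4m)$, so that
$aq/(13m)\le\beta\le1/32$. Then
\[
\E e^{-X}\le\E e^{-\beta(3a/4-2V)}
\le\exp\Big\{-\frac{3\beta a}{4}+\frac a8(e^{2\beta}-1)\Big\}
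\le e^{-\beta a/4}\le\exp\Big(-\frac{a^2q}{52m}\Big).
\]
By independence and Markov's inequality, the sum of $X$ over the $q$ partitions is
less than $a^2q^2/(104m)$ with probability at most
$\exp\{-a^2q^2/(104m)\}\le e^{-7a\log q}$. The number of pairs $(S,S')$ is at most
$(em/a)^{2a}\le e^{a(2+4\log q)}$. The property therefore fails for a given $a$ with
probability at most $e^{-a}$. Since $\sum_{a\ge1}e^{-a}<1$, a suitable graph exists.
\end{proof}

\paragraph{Separated Bernoulli policies.}
We will twice use the points $p_j=1/8+2j/\sqrt d$, $j=0,1,\dots$, that lie in
$[1/8,1/4]$. There are at least $\sqrt d/16$ of them. The windows
\begin{equation}
I_j=\{k:|k-dp_j|<\sqrt d\}
\label{eq:windows}
\end{equation}
are disjoint. By Chebyshev's inequality, a $\mathrm{Binomial}(d,p_j)$ variable lies
in $I_j$ with probability at least $3/4$.

\subsection{Proofs of Proposition~\ref{prop:tte} and Theorem~\ref{thm:lower}}
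\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:tte}]
Take the $m=n/q^2$ components as groups. Any two closed neighborhoods in a component
intersect, so no component shows both cells $(1,d)$ and $(0,0)$. One of these cells
is therefore seen in at most $m/2$ components in expectation. Apply
Lemma~\ref{lem:blocks} to $\tau_{\mathrm{TTE}}$ or $-\tau_{\mathrm{TTE}}$, with
$\gamma=1$, $a=m/2$ and $F$ the sure event.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bounds follow from Corollary~\ref{cor:count}, Theorem~\ref{thm:tail} and
the zero estimator. For the lower bounds, let the $m$ groups be the cliques in case
(a) and the single units in case (b). Let $N_k$ be the number of groups in which cell
$(0,k)$ is observed.

\textbf{Many levels are rarely seen.} We claim that there is a number $a$, with
$0<a\le\min\{64n/d^2,m/4\}$, for which the following holds. For every assignment
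$\mathbf z$ there is a set of levels $\cK(\mathbf z)$, equal to one of at most two
fixed sets, such that
\begin{equation}
|\cK(\mathbf z)|\ge d/4,
\qquad
\sum_{k\in\cK(\mathbf z)}N_k\le a\,|\cK(\mathbf z)| .
\label{eq:thin}
\end{equation}
In case (a), a clique shows $(0,k)$ only if exactly $k$ of its members are treated.
So we may take all levels and $a=m/(d+1)$. In case (b), let $p$ be the treated
fraction. Then
\[
\sum_i\{(A\mathbf z)_i-pd\}^2=\|A(\mathbf z-p\mathbf 1)\|^2\le4d\cdot n/4=dn .
\]
Take the levels $k\le d/4$ if $p\ge1/2$, and the levels $k\ge3d/4$ otherwise. These
levels are at distance at least $d/4$ from $pd$, so at most $16n/d$ units have such a
count. Hence \eqref{eq:thin} holds with $a=64n/d^2$.

\textbf{Pointwise risk.} The set $\cK(\mathbf Z)$ is constant on some event $F$ of
probability at least $1/2$. By \eqref{eq:thin}, some level has $\E(N_k\mid F)\le a$.
Lemma~\ref{lem:blocks} with $E_i=\{(0,k)\}$ gives the first lower bound.

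For $\Bern$ in case (a), the control units of a clique fall in at most one of the
windows \eqref{eq:windows}. Some $I_j$ is therefore seen in at most $16m/\sqrt d$
cliques in expectation. Apply Lemma~\ref{lem:blocks} to $\mu(0,p_j)$ with
$E_i=\{0\}\times I_j$ and $\gamma=3/4$.

\textbf{Uniform risk.} Form $J=\lceil4a\rceil\le m$ blocks of $\lfloor m/J\rfloor$
groups each. Every block has the same number $b\ge n/(2J)$ of units. Set
$Y_i(0,k)=M\sigma_{jk}$ for $i$ in block $j$, with independent uniform signs
$\sigma_{jk}$, and set all other potential outcomes to zero. Condition on the
design's random numbers and on the data. By \eqref{eq:thin}, at least $d/8$ levels
have $N_k\le2a$. Each such level is unseen in $H_k\ge J/2$ blocks. Its estimation
error has the form $(Mb/n)(c_k+\xi_k)$, where $c_k$ is fixed and $\xi_k$ is a sum of
$H_k$ uniform signs. The $\xi_k$ are independent.

Let $y=\min\{\lceil J/2\rceil,\lceil\log_{11}d\rceil\}$. Split the signs in $\xi_k$
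into $y$ batches of size at least $H_k/(2y)$. By the Paley--Zygmund inequality and
symmetry, a sum of $h$ signs is at least $\sqrt h/2$ with probability at least
$3/32>1/11$. Hence
\[
\Pr\{\xi_k\ge\sqrt{Jy}/4\}\ge\Pr\{\xi_k\ge\sqrt{H_ky/8}\}\ge11^{-y}\ge\frac1{11d}.
\]
By symmetry, the same lower bound holds for $\Pr\{|c_k+\xi_k|\ge\sqrt{Jy}/4\}$. This
event thus occurs for some level with probability at least $1-e^{-1/88}$. The Bayes
risk is at least $cM^2y/J$. Since $J\le1+256n/d^2$, this is at least
$cM^2\min\{1,d^2\log d/n\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:profile}}
\label{app:profile}

\begin{proof}
For (i), give the cells $(z,k)$ and $(z,d-k)$ the rate $6\rho_k$. The cells of slack
at most $t$ then have total rate at most
$24\sum_{k<t}\rho_k\le t/\{16(d+1)^2\}$. By \eqref{eq:R} the deadline condition
holds, and Theorem~\ref{thm:main} gives the required variances.

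For (ii), use the graph of Lemma~\ref{lem:graph} with $q=d$ and $m=n/2$. Fix
$t\le10^{-4}d$ and put $a=\lceil800m(t+\log d)/d^2\rceil$. Since $m\ge d^2$ and $d$
is large, $a\le m/(8d)$. Call a left unit \emph{low} if it has fewer than $t$ treated
neighbors, and \emph{high} if it has fewer than $t$ control neighbors.

Suppose that some assignment had a set of $a$ low units and a set of $a$ high units.
A right vertex adjacent to both sets is either a treated neighbor of a low unit or a
control neighbor of a high unit. There are fewer than $2at$ such vertices. But
Lemma~\ref{lem:graph} provides at least $a^2d^2/(104m)>2at$ of them, a contradiction.

Every assignment therefore has fewer than $a$ low units or fewer than $a$ high units.
One of these two events, $F$, has probability at least $1/2$. We treat the first
case; the second is the same with $k$ replaced by $d-k$. Let $a_k$ be the conditional
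expectation, given $F$, of the number of left units observed in cell $(0,k)$. Then
$\sum_{k<t}a_k\le a$. Lemma~\ref{lem:blocks}, with single left units as groups, gives
$n\rho_k\le64(2a_k+1)$. Summing over $k<t$ yields
$n\sum_{k<t}\rho_k\le128a+64t\le Cn(t+\log d)/d^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:identity}}
\label{app:identity}

\begin{proof}
\textbf{Upper bounds.} For a family of means, let $\bar w_i(x)$ be the supremum of
$w_i(x)$ over the family, and let $\Gamma_i=\sum_x\bar w_i(x)$. Choose
$\rho_i(x)=\bar w_i(x)/(4R_i\Gamma_i)$. These rates are proportional to the
normalized maximum likelihood distribution of \citet{shtarkov1987}. They sum to
$1/(4R_i)$, so \eqref{eq:deadline} holds. Each mean in the family has
$\sum_xw_i(x)^2/\rho_i(x)\le4R_i\Gamma_i$. Theorem~\ref{thm:main} and \eqref{eq:R}
then bound its variance by $96M^2(\lambda+1)^2\max_i\Gamma_i/n$. For $\Dose$ we have
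$\Gamma_i=2(d_i+1)$. For $\Bern$,
\[
\Gamma_i=2\sum_{k=0}^{d_i}\sup_{1/8\le p\le7/8}\Pr\{\mathrm{Binomial}(d_i,p)=k\}
\le C\sqrt{d_i+1}.
\]

\textbf{The graph.} Let $s=\lceil8\log(4q)\rceil$ and $m=n/(2s)$. Then $q$ divides
$m$, and $m\ge16q$. Take the graph of Lemma~\ref{lem:graph}. Replace each vertex by a
group of $s$ units, and each edge by a complete bipartite graph between the two
groups. The result $G$ is $d$-regular and has $n$ units. All units in a left group
have the same neighborhood, which consists of $q$ right groups.

Call a left group \emph{low} if each of its $q$ right groups has fewer than $s/2$
treated units, and \emph{high} if each has more than $s/2$. A low group and a high
group cannot share a right group. Put $a=\lceil800m\log q/q^2\rceil$. For large $q$
we have $a\le m/(16q)+1\le m/(8q)$. By Lemma~\ref{lem:graph}, every assignment has
fewer than $a$ low groups or fewer than $a$ high groups. One of these two events,
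$F$, has probability at least $1/2$. We treat the first case. The second follows on
replacing $k$ by $d-k$ and $p_j$ by $1-p_j$.

\textbf{Disjoint sets of cells.} Suppose that the neighbors of a left unit are
treated independently with probability $p\le1/4$, or that a uniformly random set of
$k\le d/4$ of them is treated. Hoeffding's inequality applies in both cases
\citep{hoeffding1963}. It shows that the unit's group fails to be low with
probability at most $qe^{-s/8}\le1/4$.

For $\Dose$, consider the $B\ge d/4$ targets $\theta(0,k)$ with $k\le d/4$. To each
attach the set $E_i$ of cells with own treatment $0$, a low neighborhood and count
$k$. For $\Bern$, consider the $B\ge\sqrt d/16$ targets $\mu(0,p_j)$. To each attach
the set $E_i$ of cells with own treatment $0$, a low neighborhood and count in the
window $I_j$ of \eqref{eq:windows}. In either family, each target puts weight at
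least $1/2$ on its set.

A left group can be observed in the set of at most one target, because its units
share a neighborhood, and only if it is low. Some target is therefore seen in at most
$a/B$ groups in expectation given $F$. By Lemma~\ref{lem:blocks}, its risk is at
least $M^2/\{256(2a/B+1)\}$. Finally, $m/q^2=ns/(2d^2)$ gives
\[
\frac aB\le1+\frac{Cn\log^2d}{d^2B}.
\]
Substituting the two values of $B$ proves (ii).
\end{proof}

\end{document}
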